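\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ind}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\title{Why does pooling patterns identify the imputation\\ distribution under MAR?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imputation by chained equations learns the distribution of each variable, given the others, from the records in which that variable is observed. N\"af, Scornet and Josse show that this targets the true conditional distribution when the data are Missing at Random (MAR), even if every pattern used for learning has the wrong one. The existing proofs go through the probabilities of missingness given the data. We give a two-step proof that avoids this detour. The true conditional density is an average over all patterns, and the patterns that are left out contribute terms equal to that average. The argument uses no equivalence between MAR definitions and no Bayes inversion. It also shows when several variables can be treated as a block.
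\end{abstract}

\section{Introduction}

This note concerns the identification result behind fully conditional specification (FCS), the approach to imputation that fills in one variable at a time \citep{vanBuuren}. To impute $X_j$, FCS regresses it on the other variables $X_{-j}$, pooling all records in which $X_j$ is observed. The main result of \citet[Proposition 2.4]{NSJ} is that, under the MAR condition of \citet{Rubin} in its pattern-mixture form, the pooled conditional distribution is the true one. We ask two questions about it.

First, can it be proved directly? Both its hypothesis and its conclusion describe the data given the missing pattern. The known proofs work with the pattern given the data, so one has to translate the hypothesis and then translate the conclusion back. We show that neither translation is needed. The result is an instance of the fact that \emph{a weighted average does not change when terms equal to it are deleted}. We prove it as originally stated: pointwise, for any set of patterns, and with no assumption that complete cases exist.

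Second, where does it matter that a single variable is imputed? Our proof uses only that $X_j$ is either wholly observed or wholly missing. This turns out to be exactly the property that a block of variables must have.

Section~\ref{sec:main} states the results and explains the argument. Section~\ref{sec:comparison} sets it against the earlier proofs, and Section~\ref{sec:discussion} concludes. Complete proofs, which rely on none of the cited results, are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

The identification result is due to \citet[Section 2.4 of the arXiv version]{Ren} and, independently, to \citet{NSJ}. The argument of \citet{Ren} is the shortest earlier one that we know of. Both papers separate the patterns in which $X_j$ is observed from those in which it is missing, and apply MAR only to the latter. We take this idea from them. \citet{NSJ} also interpret their result in terms of these two mixtures of patterns, although they prove it by way of the selection model. Our contribution is a proof carried out on the mixtures themselves.

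The ingredients are classical. Decomposing a distribution over patterns is the pattern-mixture model (PMM) of \citet{Little}, and our first step is an instance of the weak union rule for conditional independence \citep{Dawid}. For monotone missingness, the link between MAR and pooling the available cases goes back to \citet{Molenberghs98}.

Among recent papers, \citet[Proposition 2]{Morikawa} give a pooling identity for blocks of variables. They assume less than MAR but restrict the patterns, so their statement does not contain the one considered here. \citet{ZouNaf} read the identification result as a fixed-point property and address the harder question of whether the population FCS iteration converges.

\subsection{Notation and Motivating Example}

Let $X\in\R^d$ be the complete data and $M\in\{0,1\}^d$ the pattern, where $M_j=1$ means that $X_j$ is missing. Write $\M$ for the set of patterns of positive probability. The coordinates of $x$ that are observed and missing under $m$ form the vectors $o(x,m)$ and $o^c(x,m)$.

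Except in Proposition~\ref{prop:general}, $(X,M)$ has a density $p(x,m)$ with respect to a product $\mu$ of $\sigma$-finite measures on the coordinates and counting measure on $\M$. We put $p(x)=\sum_m p(x,m)$ and $\X=\{x:p(x)>0\}$. Marginal densities are obtained by integration and conditional densities by division. A term of weight zero is omitted from any mixture. As in \citet{NSJ}, pointwise statements need a convention on null sets. We take marginals to be finite and
\begin{equation}\label{eq:null}
p(x_A,m)=0\ \Longrightarrow\ p(x_B,m)=0\qquad\text{for } A\subset B\subset\{1,\dots,d\},
\end{equation}
which says that a joint density is the product of its marginal and its conditional. By Tonelli's theorem this is automatic at $\mu$-almost every $x$, and we use it only at the point $x$ under consideration.

\begin{example}\label{ex:one}
In Example 1 of \citet{NSJ}, $X$ is uniform on $[0,1]^3$ and there are three equally likely patterns, $(0,0,0)$, $(0,1,0)$ and $(1,0,0)$. In each of them $(X_2,X_3)$ is uniform, and the densities of $X_1$ given $(X_2,X_3)$ are, in the same order,
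\[
2x_1,\qquad 2-2x_1,\qquad 1 .
\]
Neither pattern in which $X_1$ is observed has the true density $1$. But all three densities must average to the truth, and MAR makes the third equal to the truth. Hence the first two must average to the truth as well. This reasoning never uses their form.
\end{example}

\section{Pooling Patterns under MAR}\label{sec:main}

We recall the MAR condition, and then apply the reasoning of Example~\ref{ex:one} to an arbitrary set of patterns.

\subsection{MAR Definition}

\begin{definition}[PMM-MAR]
The data are missing at random if
\begin{equation}\label{eq:mar}\tag{PMM-MAR}
p\bigl(o^c(x,m)\mid o(x,m),M=m\bigr)=p\bigl(o^c(x,m)\mid o(x,m)\bigr)
\end{equation}
whenever $m\in\M$, $x\in\X$ and $p(o(x,m),m)>0$.
\end{definition}

This is Definition 2.3 of \citet{NSJ}, who follow \citet{Molenberghs08}. The requirement $x\in\X$ can be dropped, since both sides are zero when $p(x)=0$.

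\subsection{Identifiability under MAR}

For a coordinate $j$ and a point $x$, abbreviate
\[
w_m=p(x_{-j}\mid M=m)\,\Prob(M=m),\qquad
q_m=p(x_j\mid x_{-j},M=m),\qquad
q=p(x_j\mid x_{-j}).
\]
Pooling the patterns in $L_j=\{m\in\M:m_j=0\}$ gives the imputation density
\begin{equation}\label{eq:h}
h^*(x_j\mid x_{-j})=\frac{\sum_{m\in L_j}w_m\,q_m}{\sum_{m\in L_j}w_m}.
\end{equation}

\begin{proposition}[{\citealp[Proposition 2.4]{NSJ}}]\label{prop:main}
Assume \eqref{eq:mar}. If $j\in\{1,\dots,d\}$, $x\in\X$ and $p(x_{-j}\mid M_j=0)>0$, then
\[
h^*(x_j\mid x_{-j})=p(x_j\mid x_{-j}).
\]
\end{proposition}

The proof has two steps.
\begin{enumerate}
\item If $m_j=1$, conditioning both sides of \eqref{eq:mar} on the other missing coordinates gives $q_m=q$.
\item By total probability, $q$ is the $w$-weighted average of all the $q_m$. To form $h^*$ we delete the terms with $m_j=1$. These equal $q$, so the average is still $q$.
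\end{enumerate}
Appendix~\ref{sec:proofs} writes out each step in one formula. The two statements below are complements and play no part in this proof.

\paragraph{Distributions without densities.}
The product measure and the convention \eqref{eq:null} only serve to give the pointwise statement a meaning. For an arbitrary law of $(X,M)$, \eqref{eq:mar} reads as follows: for every $m\in\M$ and every bounded measurable $\varphi$,
\begin{equation}\label{eq:margeneral}
\E[\varphi(X)\mid o(X,m),M]=\E[\varphi(X)\mid o(X,m)]\quad\text{a.s.\ on }\{M=m\}.
\end{equation}
The same two steps then give the following.

\begin{proposition}\label{prop:general}
Assume \eqref{eq:margeneral} and $\Prob(M_j=0)>0$. Every regular conditional distribution of $X_j$ given $X_{-j}$ under $\Prob$ is also one under $\Prob(\,\cdot\mid M_j=0)$.
\end{proposition}

\paragraph{Block-wise FCS.}
For a nonempty set $S$ of coordinates, let $L_S$ consist of the patterns in $\M$ that observe all of $S$. \citet[Proposition 2.3]{NSJ} show by example that pooling over $L_S$ can fail when $|S|\ge2$. Say that a pattern \emph{splits} $S$ if it observes some but not all of $S$. Such a pattern is deleted in Step 2 without being covered by Step 1, and this is the only obstacle.

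\begin{proposition}\label{prop:block}
Fix $\M$ and $S$ with $L_S\neq\emptyset$.
\begin{itemize}
\item[(i)] If no pattern in $\M$ splits $S$, then Proposition~\ref{prop:main} holds with $x_S$, $x_{-S}$, $L_S$ and $\{M\in L_S\}$ in place of $x_j$, $x_{-j}$, $L_j$ and $\{M_j=0\}$.
\item[(ii)] Otherwise there is a law with pattern set $\M$ that satisfies \eqref{eq:mar} and for which no mixture of the densities $p(x_S\mid x_{-S},M=m)$, $m\in L_S$, equals $p(x_S\mid x_{-S})$.
\end{itemize}
\end{proposition}

\section{Comparison to the earlier proofs}\label{sec:comparison}

The proof in \citet[Appendix B.2]{NSJ} has four parts.
\begin{itemize}
\item[(a)] Convert \eqref{eq:mar} into the selection-model condition that $\Prob(M=m\mid X=x)$ depends only on $o(x,m)$. This is their Proposition 2.1, due to \citet{Molenberghs08}.
\item[(b)] Sum over the patterns with $m_j=1$ and take the complement, to see that $\Prob(M_j=0\mid X=x)$ does not depend on $x_j$.
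\item[(c)] Invert by Bayes' rule to get $p(x_j\mid x_{-j},M_j=0)=p(x_j\mid x_{-j})$.
\item[(d)] Identify the mixture \eqref{eq:h} with $p(x_j\mid x_{-j},M_j=0)$.
\end{itemize}
\citet{Ren} give (b) and (c) in four sentences, with (c) phrased as the symmetry of conditional independence. They start from the selection-model definition and stop at the conditional density given $M_j$, so (a) and (d) must be added to obtain Proposition~\ref{prop:main}.

In our proof, Steps 1 and 2 do the work of (b), but on the terms of \eqref{eq:h} itself. Parts (a), (c) and (d) are therefore absent, and the missingness mechanism $\Prob(M=m\mid X=x)$ never has to be introduced. The removed parts are all elementary. The gain is that only one of the four remains, and that the conclusion is reached without reversing the order of conditioning.

A reader who prefers the selection-model definition does not need the equivalence either. If $m_j=1$, then $p(x,m)$ is $p(x)$ times a factor free of $x_j$. That factor cancels in $q_m$, which gives Step 1, and Step 2 is unchanged. In this form the proof is about as long as that of \citet{Ren}.

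\section{Discussion}\label{sec:discussion}

We close with two comments on the scope of the result.

\paragraph{The weights matter.}
Step 2 says nothing about any single pattern in $L_j$. It shows that the errors $q_m-q$ cancel under the weights $w_m$, which are the weights obtained by pooling all available records. Discarding some of these patterns can destroy the cancellation, as keeping only the complete cases does in Example~\ref{ex:one}.

\paragraph{Identification is not convergence.}
The density $h^*$ is built from the true values of $X_{-j}$, including those that are missing. Proposition~\ref{prop:main} thus describes an FCS step taken when the other variables are already correctly imputed. For the behaviour of the iteration from other starting points, see \citet{ZouNaf}.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Omit the patterns with $w_m=p(x_{-j},m)=0$, for which $p(x,m)=0$ by \eqref{eq:null}.

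Let $m_j=1$. Then $o(x,m)$ is part of $x_{-j}$, so $p(o(x,m),m)>0$ by \eqref{eq:null}, and \eqref{eq:mar} holds for every value of the $j$th coordinate. Dividing each side by its integral over that coordinate, which is positive as $w_m>0$, gives
\[
q_m=\frac{p(x,m)}{p(x_{-j},m)}=\frac{p(x)}{p(x_{-j})}=q .
\]
Consequently
\[
\sum_{m\in L_j}w_m(q_m-q)=\sum_{m\in\M}w_m(q_m-q)=p(x)-q\,p(x_{-j})=0 .
\]
Since $\sum_{m\in L_j}w_m>0$ by hypothesis, this says that $h^*(x_j\mid x_{-j})=q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $Q$ be a regular conditional distribution of $X_j$ given $X_{-j}$. For Borel sets $A$ and $B$, put
\[
R=\bigl(\Ind\{X_j\in A\}-Q(A\mid X_{-j})\bigr)\,\Ind\{X_{-j}\in B\},
\]
so that $\E[R\mid X_{-j}]=0$. If $m_j=1$, the tower property gives $\E[R\mid o(X,m)]=0$, and hence $\E[R\,\Ind\{M=m\}]=0$ by \eqref{eq:margeneral}. Deleting these terms from $\sum_m\E[R\,\Ind\{M=m\}]=\E[R]=0$ leaves $\E[R\,\Ind\{M_j=0\}]=0$. As $A$ and $B$ are arbitrary, this is the claim.
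\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
(i) Every $m\in\M\setminus L_S$ misses all of $S$, so $o(x,m)$ is part of $x_{-S}$. The proof of Proposition~\ref{prop:main} applies with the integral taken over $x_S$.

(ii) Let $m^\circ\in\M$ split $S$, and choose $k\in S$ with $m^\circ_k=0$. For $x\in[0,1]^d$, put $g(x)=x_k-\tfrac12$ and
\[
p(x,m)=\frac1{|\M|}\times
\begin{cases}
1+g(x)/|L_S| & \text{if } m\in L_S,\\
1-g(x) & \text{if } m=m^\circ,\\
1 & \text{for all other } m\in\M.
\end{cases}
\]
These functions are positive and sum to $1$, so they define a law with pattern set $\M$ under which $X$ is uniform. Each $p(x,m)$ depends only on $o(x,m)$. Both sides of \eqref{eq:mar} therefore equal $1$. For every $m\in L_S$ we have $p(x_S\mid x_{-S},M=m)=1+g(x)/|L_S|$, so every mixture of these densities has this same value. It differs from $p(x_S\mid x_{-S})=1$ whenever $x_k\neq\tfrac12$.
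\end{proof}

\begin{thebibliography}{10}

\bibitem[Dawid(1979)]{Dawid}
Dawid, A.~P. (1979).
Conditional independence in statistical theory.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{41} 1--31.

\bibitem[Little(1993)]{Little}
Little, R.~J.~A. (1993).
Pattern-mixture models for multivariate incomplete data.
\emph{Journal of the American Statistical Association} \textbf{88} 125--134.

\bibitem[Molenberghs et~al.(1998)]{Molenberghs98}
Molenberghs, G., Michiels, B., Kenward, M.~G. and Diggle, P.~J. (1998).
Monotone missing data and pattern-mixture models.
\emph{Statistica Neerlandica} \textbf{52} 153--161.

\bibitem[Molenberghs et~al.(2008)]{Molenberghs08}
Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M.~G. (2008).
Every missingness not at random model has a missingness at random counterpart with equal fit.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{70} 371--388.

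\bibitem[Morikawa et~al.(2026)]{Morikawa}
Morikawa, K., Kano, Y. and Sugasawa, S. (2026).
On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data.
arXiv:2611.16278.

\bibitem[N\"af et~al.(2024)]{NSJ}
N\"af, J., Scornet, E. and Josse, J. (2024).
What is a good imputation under MAR missingness?
arXiv:2403.19196. Numbering follows the revised version.

\bibitem[Ren et~al.(2023)]{Ren}
Ren, B., Lipsitz, S.~R., Weiss, R.~D. and Fitzmaurice, G.~M. (2023).
Multiple imputation for non-monotone missing not at random data using the no self-censoring model.
\emph{Statistical Methods in Medical Research} \textbf{32} 1973--1993. arXiv:2302.12894.

\bibitem[Rubin(1976)]{Rubin}
Rubin, D.~B. (1976).
Inference and missing data.
\emph{Biometrika} \textbf{63} 581--592.

\bibitem[Van Buuren(2007)]{vanBuuren}
Van Buuren, S. (2007).
Multiple imputation of discrete and continuous data by fully conditional specification.
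\emph{Statistical Methods in Medical Research} \textbf{16} 219--242.

\bibitem[Zou and N\"af(2026)]{ZouNaf}
Zou, Y. and N\"af, J. (2026).
A missing guarantee for MICE: population-level convergence with nonparametric conditionals.
arXiv:2612.49031.

\end{thebibliography}

\end{document}
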